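# Palindromes and the facets of knapsack polytopes with one light weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a binary knapsack set in which all light items have the same weight $w\ge2$. If every other item exceeds half the capacity, the light items are known to receive only the coefficients 0 and 1, up to scaling, in every nontrivial facet. We ask which coefficients they can receive when the other items need only exceed a third of the capacity. For $w=2$ we give an exact answer. A vector $c$ of coprime nonnegative integers occurs in a facet of some such polytope if and only if every word of length $\max_k c_k$ whose prefixes of lengths $c_1,\dots,c_n$ are palindromes is constant. The same characterization holds for every $w\ge2$ if no heavy weight lies in an interval of length $nw/2$ ending at half the capacity. Without this restriction it fails for $w=3$, but we bound the failure in terms of $w$, using a subtractive Euclidean algorithm.

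**Keywords:** Knapsack polytope, Facets, Equal weights, Palindromes, Fine and Wilf theorem

## 1 Introduction

Given items with positive integer weights and a capacity $a_0$, the 0/1 knapsack polytope is the convex hull of the incidence vectors of the item sets that fit. Its best understood facets come from lifted covers (Balas and Zemel, 1978) and weight reduction (Weismantel, 1997); see Hojny et al (2020) for a survey. Hojny and Roy (2024) study lifted covers when many items share a weight. Chen and Zhu (2022) show that recognizing facets is $D^p$-complete, using inequalities whose coefficients grow exponentially along with the weights.

Complete descriptions are known for some classes with a single light weight. Weismantel (1997) treats unit items together with items that either all exceed $a_0/2$ or all lie in $(a_0/3,a_0/2]$. Bhowmik and Jayaswal (preprint) replace the unit weight in the first class by an arbitrary integer $w$, using their $(\mathrm S,\delta)$ and weight-division inequalities. In their description every light coefficient is 0 or 1.

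We ask what becomes of this property when the threshold $a_0/2$ is lowered to $a_0/3$. Let

$$X=\Big\{(y,x)\in\mathbb B^n\times\mathbb B^H:\ w\sum_{k=1}^n y_k+\sum_{j\in H}a_jx_j\le a_0\Big\},\qquad \mathrm K=\operatorname{conv}(X),\tag{1}$$

where all data are integers, $2\le w\le a_0$, and $a_0/3<a_j\le a_0$ for the *heavy* items $j\in H$. The polytope $\mathrm K$ is full-dimensional, and at most two heavy items fit together. We call $X$ *separated* if no heavy weight lies in $((a_0-nw)/2,\ a_0/2]$. The sets of Bhowmik and Jayaswal are separated.

A facet $cy+dx\le\eta$ other than a nonnegativity constraint has $c\ge0$. If $c\ne0$, we scale it to have coprime integer entries and call it the *light part* of the facet. A vector $c$ of coprime nonnegative integers is *rigid* if every word of length $\max_kc_k$ whose prefixes of lengths $c_1,\dots,c_n$ are palindromes uses only one letter. For instance, $(3,2)$ is rigid, while the word $ababa$ shows that $(5,3)$ is not.

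Section 2 gives a Euclidean algorithm that measures the failure of rigidity by an integer $\rho(c)$. Section 3 shows that every rigid vector is a light part for every $w\ge2$, even with all heavy weights arbitrarily close to half the capacity in relative terms. Section 4 develops tools for the converse. Section 5 proves that every light part is rigid if $w=2$ or $X$ is separated, and that $\rho(c)\le4w$ for every set (1).

## 2 Rigid vectors

Throughout, $c_1\ge\dots\ge c_n\ge0$ are coprime integers, $c_k=0$ for $k>n$, and $V$ is the set of positive entries of $c$. Put $f(k)=c_1+\dots+c_k$ for $k\ge0$, and $f(k)=-\infty$ for $k<0$. The function $f$ is nondecreasing and concave.

The *reduction* starts from $V$ and repeats the following step until one element is left.

> Let $v_1>v_2$ be the two largest elements, and put $v'=2v_2-v_1$. Delete $v_1$, and insert $v'$ if $v'>0$.

A step with $v'<0$ is a *break*. Let $\rho(c)$ be the number of breaks.

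This is a variant of the subtractive algorithms for words with several periods (Castelli et al, 1999; Justin, 2000; Tijdeman and Zamboni, 2003). The reflection argument below is also known; see Harju et al (2015, Lemmas 7 and 9). Our contribution is the connection with facets.

**Proposition 1.** *The vector $c$ is rigid if and only if $\rho(c)=0$.*

*Proof.* Form a graph on $\{1,\dots,\max V\}$ by joining $i$ to $v+1-i$ for all $v\in V$ and $1\le i\le v$. Rigidity means that this graph is connected.

Consider a step with $v'\ge0$. Each vertex above $v_2$ is a leaf attached to a vertex at most $v_2$, so we may delete it. The remaining edges of $v_1$ join $i$ to $v_1+1-i$ for $v_1-v_2<i\le v_2$. Every vertex is joined to its image under $i\mapsto v_2+1-i$, so replacing these edges by their images preserves the components. The images are exactly the edges of $v'$. Thus the step preserves the number of components. It also preserves the greatest common divisor.

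If there is no break, the reduction therefore ends at $\{1\}$ and the graph is connected. At a first break, the vertices $v_2+1$ and $v_1-v_2$ form a component that does not contain 1. □

**Proposition 2.** *If $V=\{v_1>v_2\}$, then $c$ is rigid if and only if $v_1=v_2+1$. If $V=\{v_1>v_2>v_3\}$, then $c$ is rigid if and only if*

$$\gcd(v_1-v_2,\,v_1-v_3)=1\quad\text{and}\quad v_1\le v_2+v_3+1.$$

*Proof.* A palindrome of length $v_1$ with a palindromic prefix of length $v<v_1$ has period $v_1-v$. A word with coprime periods $p,q$ and length at least $p+q-1$ is constant (Fine and Wilf, 1965). This gives sufficiency.

Suppose the differences have a common divisor $g\ge2$. Then $g\nmid v_1$, and the component of 1 in the graph above contains only vertices congruent to 1 or $v_1$ modulo $g$. It therefore misses the vertex $g$. Finally, some element of $V$ is odd, so for three values the graph has at most $(v_1+v_2+v_3-1)/2$ edges other than loops. Connectivity requires at least $v_1-1$. □

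**Example 1.** The vectors $(2^{n-1},\dots,4,2,1)$ and $(13,8,5,3,2)$ are rigid. The vector $(3^{n-1},\dots,9,3,1)$ has $n-1$ breaks.

## 3 Facets from rigid vectors

For a sequence $\gamma_1,\dots,\gamma_r$, put $\pi_0=0$ and $\pi_i=\gamma_i-\pi_{i-1}$. The sequence is a *closed walk* if all $\pi_i\ge0$ and $\pi_r=0$. Given indices $k_1,\dots,k_r\in\{1,\dots,n\}$ and $c'\in\mathbb R^n$, we write $\pi_i(c')$ for the numbers obtained from $\gamma_i=c'_{k_i}$.

**Proposition 3.** *If $c$ is rigid, there are indices $k_1=1,k_2,\dots,k_r$ such that:*

(i) *$k_{i+2}\le k_i+1$ and $\pi_i(c)\ge0$ for all applicable $i$;*

(ii) *if $c'\in\mathbb R^n$ satisfies $\pi_i(c')=0$ whenever $\pi_i(c)=0$, then $c'$ is a multiple of $c$.*

*Proof.* Suppose $e:V\to\mathbb R$ satisfies $\sum_i(-1)^ie(\gamma_i)=0$ for all closed walks with terms in $V$. We show by induction along the reduction that $e$ is a multiple of the identity. This is trivial for $|V|=1$.

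Otherwise $v'\ge0$, by Proposition 1. Put $e(0)=0$. We can arrange that

$$e(v')=2e(v_2)-e(v_1).\tag{2}$$

If $v'=0$, this follows from the closed walk $(v_2,v_1,v_2)$. If $v'\in V$, it follows from $(v_2,v_1,v_2,v')$. In the remaining case we take (2) as a definition.

In a closed walk on the reduced set, replace each term $v'$ by $v_2,v_1,v_2$. A step $\pi\mapsto v'-\pi$ becomes

$$\pi\mapsto v_2-\pi\mapsto v_1-v_2+\pi\mapsto v'-\pi,$$

and these numbers are nonnegative. We obtain a closed walk on $V$ with the same alternating sum of $e$. By induction, $e$ is a multiple of the identity on the reduced set, and hence on $V$ by (2).

Now impose $\sum_i(-1)^ic'_{k_i}=0$ for every index sequence for which $(c_{k_i})$ is a closed walk. Sequences of length one and two force $c'_k=0$ when $c_k=0$, and $c'_k=c'_l$ when $c_k=c_l$. By the above, the only solutions are the multiples of $c$. Finitely many of these linear equations suffice. Concatenating their sequences, together with $(1,1)$, gives a nonempty closed walk satisfying (ii).

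Finally, replace each index $k$ by the block $(1,1,2,2,\dots,k-1,k-1,k)$. An inserted pair $(l,l)$ returns $\pi(c')$ to its previous value for every $c'$. It keeps $\pi(c)$ nonnegative, because the value before the block is at most $c_k\le c_l$. Within a block $k_{i+2}=k_i+1$, and an entry in the first or second position of a block equals 1. Hence (i) holds as well. □

**Proposition 4.** *Let $c$ be rigid, $w\ge2$ and $\varepsilon>0$. Then $c$ is the light part of a facet for some separated set (1) with $|a_j-a_0/2|<\varepsilon a_0$ for all $j\in H$.*

*Proof.* Take the indices from Proposition 3. Define $\phi_0=\phi_1=0$ and $\phi_{i+1}=\phi_{i-1}+c_{k_i}$, so that $\phi_{i+1}-\phi_i=\pi_i(c)\ge0$. Let $\sigma_j=w\lfloor j/2\rfloor+(j\bmod2)$ and $M=\sigma_{r+1}+nw$. We use the following heavy items and coefficients.

| Item | Weight | Coefficient $d$ |
|---|---|---|
| $P_i$, $1\le i\le r$ | $a_0/2-M-wk_i+\sigma_{i+1}$ | $f(n)-f(k_i)+\phi_{i+1}$ |
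| $Q_j$, $0\le j\le r+1$ | $a_0/2+M-\sigma_j$ | $\eta-f(n)-\phi_j$ |

For large even $a_0$, the weights lie in the required range and $X$ is separated. No two items $Q_j$ fit together. The pair $P_i,Q_j$ leaves room for

$$\kappa(i,j)=k_i+\lfloor(j-i-1)/2\rfloor$$

light items, and does not fit if this number is negative. This formula uses $w\ge2$.

We claim that $cy+dx\le\eta$ is valid for large $\eta$. This is clear for packings without any $Q_j$, and for those whose only heavy item is some $Q_j$. For a pair $P_i,Q_j$ that fits, we need

$$f(\kappa(i,j))-f(k_i)\le\phi_j-\phi_{i+1}.\tag{3}$$

1. If $j=i+1+2h$ with $h\ge0$, then $\phi_j-\phi_{i+1}=\sum_{l=1}^hc_{k_{i+2l}}\ge\sum_{l=1}^hc_{k_i+l}$, which is (3).
2. If $j=i+1-2h$ with $1\le h\le k_i$, then $\phi_{i+1}-\phi_j=\sum_{l=0}^{h-1}c_{k_{i-2l}}\le\sum_{l=0}^{h-1}c_{k_i-l}$, which is (3).
3. If $j\equiv i\pmod2$ and $j\ge1$, use $\kappa(i,j)=\kappa(i,j-1)$ and $\phi_j\ge\phi_{j-1}$. If $j=0$ and $i$ is even, use $\kappa(i,0)\le\kappa(i,1)$ and $\phi_0=\phi_1$.

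Equality holds in (3) for the pairs $(P_i,Q_{i\pm1})$ and $(P_1,Q_1)$. It also holds for $(P_{i-1},Q_{i+1})$ whenever $i\ge1$ and $\pi_i(c)=0$; here $i\ge2$, since $\pi_1(c)=c_1>0$. Each of these pairs, together with the first $\kappa$ light items, is a tight point.

By linear programming duality, our inequality is a positive combination of facet inequalities $c'y+d'x\le\eta'$ that are tight at all these points. For one of them, put $\phi'_j=d'(Q_0)-d'(Q_j)$. Subtracting the equations of tight points with the same item $P_i$ gives

$$\phi'_0=\phi'_1=0,\qquad \phi'_{i+1}=\phi'_{i-1}+c'_{k_i},\qquad \phi'_{i+1}=\phi'_i\ \text{ whenever }\pi_i(c)=0.$$

Thus $\pi_i(c')=\phi'_{i+1}-\phi'_i$, and $c'$ is a multiple of $c$ by Proposition 3. At least one of these multiples is positive, because they combine to $c$. □

**Example 2.** Let $X$ be given by

$$2y_1+2y_2+10x_1+12x_2+13x_3+13x_4+15x_5+16x_6\le29.$$

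Checking the heavy items singly and in pairs shows that

$$2y_1+y_2+x_1+2x_2+3x_3+3x_4+4x_5+5x_6\le8$$

is valid. The tight points with supports $x_1x_5y_1y_2$, $x_1x_6y_1$, $x_2x_3y_1y_2$, $x_2x_4y_1y_2$, $x_2x_5y_1$, $x_3x_4y_1$, $x_3x_6$ and $x_6y_1y_2$ determine it up to scaling. It is therefore a facet with light part $(2,1)$.

**Remark 1.** An $(\mathrm S,\delta)$ inequality gives at most two distinct coefficients to items of equal weight, and a weight-division inequality gives one. By Example 1 and Proposition 4, facets with $n$ distinct light coefficients appear for every $w\ge2$ as soon as the threshold $a_0/2$ is lowered to $(1/2-\varepsilon)a_0$.

## 4 Admissible functions

For the converse, we show that breaks give directions in which an inequality can be tilted without losing its tight points.

Consider real functions $e$ defined on 0 and on all numbers that appear in the sets of the reduction. Call $e$ *admissible* if $e(0)=0$ and (2) holds at every step that is not a break. The identity is admissible.

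The values of $e$ at the final element and at the elements deleted in breaks can be chosen freely, and they determine the rest. So the admissible functions form a space of dimension $\rho(c)+1$. By (2), each is determined by its values on $V$. Fix an admissible $e$, and let $\mathbf 1_z$ denote the indicator function of the point $z$.

**Proposition 5.** *Let $[\alpha_i,\beta_i]$, $1\le i\le r$, be real intervals with lengths in $V$, where $\alpha_1\le\dots\le\alpha_r$ and $\beta_1\le\dots\le\beta_r$. If real coefficients $\theta_i$ satisfy $\sum_i\theta_i(\mathbf 1_{\beta_i}-\mathbf 1_{\alpha_i})=0$, then*

$$\sum_i\theta_i\,e(\beta_i-\alpha_i)=0.\tag{4}$$

*Proof.* The *boundary* of a subfamily is the corresponding part of the sum $\sum\theta_i(\mathbf 1_{\beta_i}-\mathbf 1_{\alpha_i})$. Its values add up to zero.

If all lengths are equal, taking first moments gives $\sum\theta_i=0$, and (4) follows. It therefore suffices to follow the reduction. At each step we remove the intervals of length $v_1$, introducing only the lengths $v_2$ and (if positive) $v'$. We preserve the hypotheses and the left side of (4).

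Take a maximal run of consecutive intervals of length $v_1$, with first left endpoint $A$ and last right endpoint $B$. Earlier intervals have $\alpha\le A$ and $\beta\le A+v_2$. Later intervals have $\alpha\ge B-v_2$ and $\beta\ge B$.

Let $\mu$ be the boundary of the earlier intervals, and $\nu$ that of the earlier intervals together with the run. The total boundary vanishes and $B-A\ge v_1$. Hence $\mu$ is supported in $[A,A+v_2]$ and $\nu$ in $[B-v_2,B]$.

Write $B=z^*+qv_1$ with $q\in\mathbb Z$ and $z^*\in[A,A+v_1)$. Call a point $z$ in the support of $\mu$ *low* if $z\le z^*$, and *high* otherwise. The functions $\mu$ and $\nu$ have the same total on each residue class modulo $v_1$, and each of their supports meets a class at most once. So $\nu$ arises from $\mu$ by moving low points by $qv_1$ and high points by $(q-1)v_1$. In particular, high points satisfy $z\ge z^*+v_1-v_2$.

Let $h$ be the total of $\mu$ on the low points, so that its total on the high points is $-h$. Comparing first moments, the coefficients of the run add up to $qh-(q-1)h=h$. The run thus contributes $he(v_1)$ to (4).

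*Suppose there is no high point.* Then $h=0$. Replace the run by the intervals $[z,z+v_2]$ with coefficients $\mu(z)$, in increasing order of $z$. Translate the later intervals by $v_2-qv_1$. They then have $\alpha\ge z^*$ and $\beta\ge z^*+v_2$, so the order is preserved. The total boundary is still zero, and the new intervals contribute zero.

*Suppose there is a high point.* Then $z^*+v_1-v_2\le A+v_2$, so $v'\ge0$. Replace the run by the following three groups, each in increasing order of $z$ and with coefficients $\mu(z)$.

| Intervals | Left endpoints lie in | Right endpoints lie in |
|---|---|---|
| $[z,z+v_2]$, $z$ low | $[A,\ z^*]$ | $[A+v_2,\ z^*+v_2]$ |
| $[z,z+v']$, $z$ high | $[z^*,\ A+v_2]$ | $[z^*+v_2,\ A+2v_2]$ |
| $[z+v_2,z+2v_2]$, $z$ low | $[A+v_2,\ z^*+v_2]$ | $[A+2v_2,\ z^*+2v_2]$ |

Omit intervals of length zero, and translate the later intervals by $2v_2-qv_1$. They then have $\alpha\ge z^*+v_2$ and $\beta\ge z^*+2v_2$, so the order is preserved. The new intervals move low points by $2v_2$ and high points by $v'$. This produces the translate of $\nu$, so the total boundary is zero. Their contribution is $2he(v_2)-he(v')=he(v_1)$, by (2). □

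Next define

$$F(z)=f(\lfloor z\rfloor)\quad(z\in\mathbb R),\qquad E(z)=\sum_{k=1}^{\lfloor z\rfloor}e(c_k)\quad(z\ge0).$$

A *node* $i$ carries two real numbers $t_i,u_i$. Nodes $i,j$, possibly equal, are *compatible* if $u_i+u_j\ge F(t_i+t_j)$, and *tight* if equality holds. A *solution* on a set of tight pairs is a real vector $\psi$ satisfying

$$\psi_i+\psi_j=E(t_i+t_j)\tag{5}$$

for all these pairs. We use the following consequence of concavity, which is also the basis of algorithms for items of equal weight (Axiotis and Tzamos, 2019):

$$\text{for each } s\in\mathbb Z,\ \text{ the map } l\mapsto f(l+s)-f(l)\ \text{ is monotone on } l\ge0.\tag{6}$$

**Proposition 6.**

(a) *Given finitely many row nodes and column nodes, with every row compatible with every column, there is a solution on the tight row–column pairs.*

(b) *Given finitely many nodes, each compatible with itself and with all the others, there is a solution on all tight pairs, including those with $i=j$.*

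*Proof.* Part (b) follows from (a) by using each node once as a row and once as a column, and averaging its two values.

For (a), it suffices to show that every cycle of tight row–column pairs is *balanced*, meaning that the alternating sum of $E$ along it is zero. Fix such a cycle. For each of its rows put $\lambda_i(z)=F(t_i+z)-u_i$. Compatibility with a column $j$ then reads $\lambda_i(t_j)\le u_j$.

Let $k\le k'$ be the values of $\lfloor t_i+t_j\rfloor$ at the two neighbors $j$ of row $i$ on the cycle. The *corners* of $i$ are the numbers $l-t_i$ for integers $k\le l\le k'$. The next two claims use only the compatibility stated in them.

**Claim 6.1.** *If row $h$ is compatible with both neighbors of row $i$, then $\lambda_h\le\lambda_i$ at all corners of $i$.*

*Proof.* At an extreme corner $z$, which belongs to a neighbor $j$, we have $z\le t_j$. Hence $\lambda_h(z)\le\lambda_h(t_j)\le u_j=\lambda_i(z)$. Along the corners, $\lambda_h-\lambda_i$ is monotone by (6) with $s=\lfloor t_h-t_i\rfloor$. □

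**Claim 6.2.** *Suppose there are a nondecreasing function $\Phi$ and numbers $s_i$ such that $\Phi(z+s_i)=\lambda_i(z)$ at every corner $z$ of every row $i$. Then the cycle is balanced.*

*Proof.* For row $i$ take the intervals $[f(l-1)-u_i,\ f(l)-u_i]$, $k<l\le k'$. They have lengths $c_l$ and lead from the $u$-value of one neighbor to that of the other. Give them coefficient $+1$ or $-1$ according to the direction in which the cycle traverses them, and omit those of length zero. The total boundary vanishes.

Every interval has the form $[\Phi(z),\Phi(z+1)]$, so sorting by $z$ orders both endpoints. Proposition 5 applies, and the left side of (4) is the alternating sum of $E$. □

By Claim 6.1, we can apply Claim 6.2 with $\Phi=\max_i\lambda_i$ and all $s_i=0$. □

## 5 Characterization of the light parts

**Theorem 7.** *Let $w\ge2$, and let $c$ be a vector of coprime nonnegative integers.*

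(i) *The vector $c$ is the light part of a facet for some separated set (1) with light weight $w$ if and only if $c$ is rigid.*

(ii) *The vector $c$ is the light part of a facet for some set (1) with $w=2$ if and only if $c$ is rigid.*

(iii) *If $c$ is the light part of a facet for any set (1) with light weight $w$, then $\rho(c)\le4w$.*

*Proof.* Proposition 4 gives sufficiency in (i) and (ii). Let $cy+dx\le\eta$ be a facet with light part $c$. Add to $H$ two dummy items with weight and coefficient zero, and call the resulting set $J$. Regard its elements as nodes with

$$t_j=\frac{a_0/2-a_j}{w},\qquad u_j=\frac\eta2-d_j.$$

Two items $i,j$ leave room for $\lfloor t_i+t_j\rfloor$ light items. Validity therefore says that any two *distinct* nodes are compatible. Let $G$ be the graph of tight pairs of distinct nodes.

**Claim 7.1.** *If $e$ is admissible and (5) has a solution on $G$, then $e$ is a multiple of the identity.*

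*Proof.* By averaging over the exchange of the two dummies, we may assume that they have the same $\psi$-value, say $\eta'/2$. Put $d'_j=\eta'/2-\psi_j$, which is zero on the dummies, and $c'_k=e(c_k)$.

Take a point of $X$ on the facet, and pad its heavy items with dummies to a pair $i,j$. Then $ij$ is an edge of $G$ and $cy=f(k)$, where $k=\lfloor t_i+t_j\rfloor$. The positive coefficients of its light items are thus, as a multiset, the positive numbers among $c_1,\dots,c_k$. Hence $c'y=E(t_i+t_j)$, and $c'y+d'x=\eta'$. As $\mathrm K$ is full-dimensional, $(c',d',\eta')$ is a multiple of $(c,d,\eta)$. □

For (i) and (ii), it now suffices to find a solution on $G$ for every admissible $e$. The admissible space then has dimension one, so $\rho(c)=0$.

The obstacle to using Proposition 6(b) is that an item cannot be packed twice. Call a node $m$ *deficient* if $2u_m<F(2t_m)$. This implies $t_m\ge0$. The dummies are compatible with each other, so they are not deficient.

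**Claim 7.2.** *For distinct deficient nodes $m,m'$, the integers $\lfloor2t_m\rfloor$ and $\lfloor2t_{m'}\rfloor$ have different parity. In particular, at most two nodes are deficient.*

*Proof.* If these integers $k,k'$ had the same parity, then

$$F(t_m+t_{m'})\ge f\big(\tfrac{k+k'}2\big)\ge\tfrac12\big(f(k)+f(k')\big)>u_m+u_{m'},$$

contradicting compatibility. □

**Case 7.1: $X$ is separated.** By Proposition 6(b), we may assume that some heavy item $m$ is deficient. Take the nodes with $t\ge0$ as rows and the others as columns. No edge joins two columns.

Every heavy row has $t\ge n/2$ by separation, and so do the dummies, whose $t$-value exceeds $t_m$. Hence $F=f(n)$ on pairs of rows. Since $u_m<f(n)/2$, all other rows have $u>f(n)/2$. So every edge between rows joins $m$ to the set $N$ of rows with $u_i=f(n)-u_m$.

Take a solution on the row–column edges from Proposition 6(a). If $N=\emptyset$ we are done. Otherwise let $i^*\in N$ have the largest $t$. If $i\in N$ is adjacent to a column $j$, then

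$$u_{i^*}+u_j\ge F(t_{i^*}+t_j)\ge F(t_i+t_j)=u_{i^*}+u_j.$$

So $i^*$ is adjacent to $j$ with the same value of $F$. The values of $E$ agree too, because $e(0)=0$, and thus $\psi_i=\psi_{i^*}$. If $i\in N$ has no column neighbor, we are free to set $\psi_i=\psi_{i^*}$.

Finally, add a constant on the rows and subtract it on the columns so that $\psi_m+\psi_{i^*}=E(n)$. This gives a solution on $G$ and proves (i).

In the next two cases $w=2$, so all sums and differences of two $t$-values lie in $\frac12\mathbb Z$.

**Case 7.2: $w=2$ and every node satisfies $2u_m\ge F(2t_m-\frac12)$.** Every deficient node then has $2t_m\in\mathbb Z$. If there are two, Claim 7.2 gives $t_m+t_{m'}\in\frac12+\mathbb Z$.

Decrease $t$ by $\frac18$ at the deficient nodes and increase it by $\frac18$ at all others. No value $\lfloor t_i+t_j\rfloor$ changes, except that $\lfloor2t_m\rfloor$ drops by one for deficient $m$. Now every node is compatible with itself, and Proposition 6(b) gives a solution on $G$.

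**Case 7.3: $w=2$ and some node $m$ satisfies $2u_m<F(2t_m-\frac12)$.** We first show that every edge $ij$ avoiding $m$ has one end with $t>t_m$ and one with $t<t_m$. Suppose instead that $t_i,t_j$ are both at least $t_m$ or both at most $t_m$. Put

$$k_1=\lfloor t_m+t_i\rfloor,\quad k_2=\lfloor t_m+t_j\rfloor,\quad l_1=\lfloor t_i+t_j\rfloor,\quad l_2=\lfloor2t_m-\tfrac12\rfloor.$$

Then $\min(k_1,k_2)\ge\min(l_1,l_2)\ge0$. Also $k_1+k_2\ge2t_m+t_i+t_j-1\ge l_1+l_2-\frac12$, so $k_1+k_2\ge l_1+l_2$. Since $f$ is concave and nondecreasing,

$$u_i+u_j+2u_m\ge f(k_1)+f(k_2)\ge f(l_1)+f(l_2)>u_i+u_j+2u_m,$$

a contradiction.

Take as rows the nodes with $t\ge t_m$. Take as columns the other nodes and a copy $\bar m$ of $m$. Every edge of $G$ is represented by a tight row–column pair, and $(m,\bar m)$ is the only incompatible row–column pair. It suffices to show that all cycles are balanced. A solution can then be shifted, as in Case 7.1, to make $\psi_m=\psi_{\bar m}$.

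Cycles avoiding row $m$ are balanced by Proposition 6(a). In a cycle through row $m$, let $j$ be a neighbor of $m$ with the larger $u$-value, and let $h\ne m$ be the other neighbor of $j$. Define

$$\tilde\lambda(z)=\min\{\lambda_m(z-\tfrac14),\,u_j\},\qquad\Phi=\max\big\{\tilde\lambda,\ \max_{i\ne m}\lambda_i\big\},$$

where $i$ runs over the rows of the cycle. We verify Claim 6.2 with $s_m=\frac14$ and all other $s_i=0$.

At a corner $z$ of $m$ we have $\lambda_m(z)\le u_j$, so $\tilde\lambda(z+\frac14)=\lambda_m(z)$. For $i\ne m$, half-integrality and Claim 6.1 give $\lambda_i(z+\frac14)=\lambda_i(z)\le\lambda_m(z)$. Hence $\Phi(z+\frac14)=\lambda_m(z)$.

At a corner $z$ of another row, Claim 6.1 leaves only $\tilde\lambda(z)\le\lambda_h(z)$ to be proved. If $z\ge t_j$, then $\lambda_h(z)\ge u_j$ and we are done. If $z<t_j$, put

$$k=\lfloor t_m+t_j\rfloor,\quad l=\lfloor t_h+t_j\rfloor,\quad q=k-\lfloor t_m+z-\tfrac12\rfloor,\quad q'=l-\lfloor t_h+z\rfloor.$$

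Then $l\ge k$. By half-integrality, $q\ge t_j-z$ and $0\le q'\le t_j-z+\frac12$, so $q'\le q$. If $q>k$, then $\tilde\lambda(z)=-\infty$. Otherwise concavity gives

$$\lambda_m(z-\tfrac14)=u_j-\big(f(k)-f(k-q)\big)\le u_j-\big(f(l)-f(l-q')\big)=\lambda_h(z).$$

The cycle is therefore balanced, which completes the proof of (ii).

**Case 7.4: $w$ and $X$ are arbitrary.** Let $J^\circ$ be the set of nodes that are not deficient. Proposition 6(b) gives a solution $\psi$ on $J^\circ$. By choosing it on a basis of the admissible space, we make it linear in $e$. We show that at most $4w$ linear conditions on $e$ suffice to obtain a solution on $G$.

Let $I$ be the set of isolated vertices of $G[J^\circ]$. For a deficient node $m$ and a neighbor $j\in J^\circ\setminus I$, consider the linear form

$$\Delta_j=E(t_m+t_j)-\psi_j.$$

These neighbors fall into at most $w$ classes according to $t_j\bmod1$. In the class of $j$, fix members $j^-$ and $j^+$ with the smallest and largest $t$. Let $h\in J^\circ$ be adjacent to $j$.

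Along this class, $\lambda_h-\lambda_m$ is monotone by (6). It is at most zero at $t_{j^-}$ and $t_{j^+}$, and it is zero at $t_j$. Hence it vanishes at $t_{j^*}$ for some $j^*\in\{j^-,j^+\}$. All pairs between the rows $m,h$ and the columns $j,j^*$ are then tight, so Proposition 6(a) gives

$$E(t_m+t_j)-E(t_m+t_{j^*})=E(t_h+t_j)-E(t_h+t_{j^*})=\psi_j-\psi_{j^*}.$$

Thus $\Delta_j=\Delta_{j^*}$, and there are at most $2w$ distinct forms $\Delta_j$. At most $2w-1$ conditions make them equal. Let $\psi_m$ be their common value, or zero if there are none.

For a vertex of $I$ with only one neighbor, we redefine $\psi$ to satisfy its edge. Now suppose there are two deficient nodes $m,m'$. A possible edge $mm'$ costs one condition. Their common neighbors $j\in I$ can be given suitable values provided that

$$\psi_m-\psi_{m'}=E(t_m+t_j)-E(t_{m'}+t_j).$$

The right side does not depend on $j$, by Proposition 6(a), so this costs one more condition.

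We have imposed at most $2(2w-1)+2=4w$ conditions. Claim 7.1 gives $\rho(c)+1-4w\le1$, which proves (iii). □

The next example shows that part (ii) does not extend to $w=3$.

**Example 3.** Let $X$ be given by

$$3(y_1+y_2+y_3+y_4)+18x_1+23x_2+25x_3+25x_4+30x_5+47x_6\le53.$$

Checking the heavy items singly and in pairs shows that

$$3y_1+y_2+y_3+y_4+3x_1+6x_2+6x_3+6x_4+9x_5+11x_6\le15$$

is valid. It is determined up to scaling by the following ten tight points:

- $x_6$ and $y_1$ with any one other light item;
- $y_1$ with any two of $x_2,x_3,x_4$;
- all light items with $x_5$, or with $x_1$ and $x_2$;
- the supports $x_2x_5$ and $x_1x_5y_1$.

It is therefore a facet, and its light part $(3,1,1,1)$ has one break.

**Remark 2.** By Proposition 2 and Theorem 7, if a set (1) has exactly two light items and $w=2$, their positive coefficients in a facet have ratio 1 or $(p+1)/p$ for a positive integer $p$. All these ratios occur. For every fixed $w\ge2$, the vector $(2^{n-1},\dots,2,1)$ is a light part for all $n$, whereas $(3^{n-1},\dots,3,1)$ is never one when $n\ge4w+2$.

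## 6 Conclusions and future directions

The 0/1 pattern of the light coefficients does not survive any lowering of the half-capacity threshold by a fixed fraction when $w\ge2$. Down to a third of the capacity, it is replaced by an exact condition on palindromic prefixes, both for $w=2$ and for separated sets with any $w\ge2$.

For $w\ge3$ without separation we have only bounds: every vector with no break occurs, and no vector with more than $4w$ breaks does. We do not know whether $4w$ can be replaced by an absolute constant. Our results concern the light coefficients, and an explicit description of the accompanying heavy coefficients is left open.

## References

Axiotis K, Tzamos C (2019) Capacitated dynamic programming: faster knapsack and graph algorithms. In: Proceedings of ICALP 2019

Balas E, Zemel E (1978) Facets of the knapsack polytope from minimal covers. SIAM Journal on Applied Mathematics 34(1):119–148

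Bhowmik S, Jayaswal S (preprint) Weight reduction inequalities revisited

Castelli MG, Mignosi F, Restivo A (1999) Fine and Wilf's theorem for three periods and a generalization of Sturmian words. Theoretical Computer Science 218(1):83–94

Chen R, Zhu H (2022) The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311

Fine NJ, Wilf HS (1965) Uniqueness theorems for periodic functions. Proceedings of the American Mathematical Society 16:109–114

Harju T, Huova M, Zamboni LQ (2015) On generating binary words palindromically. Journal of Combinatorial Theory, Series A 129. Lemma numbers refer to arXiv:1309.1886

Hojny C, Roy C (2024) Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919

Hojny C, Gally T, Habeck O, et al (2020) Knapsack polytopes: a survey. Annals of Operations Research 292:469–517

Justin J (2000) On a paper by Castelli, Mignosi, Restivo. RAIRO Theoretical Informatics and Applications 34(5):373–377

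Tijdeman R, Zamboni LQ (2003) Fine and Wilf words for any periods. Indagationes Mathematicae 14:135–147

Weismantel R (1997) On the 0/1 knapsack polytope. Mathematical Programming 77:49–68
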